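# Reallocation with Minimum Completion Time and Small Warehouse Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reallocation problem asks for the fastest way to move $m$ products between warehouses under carry-out, carry-in and warehouse capacities. Ishii, Kawahara, Makino and Ono showed that the minimum completion time can be attained in polynomial time if each carry capacity is augmented by its two largest products and each warehouse capacity $c$ is doubled. With the same completion time and the same carry augmentation, we show that warehouse capacity $c+O(\sqrt{c\sigma}\log m)$ suffices, where $\sigma$ is the largest product size at the warehouse. If the carry capacities are augmented by a further $\varepsilon\sigma$, then $c+O(\varepsilon^{-1}\sigma\log(2c/\sigma))$ suffices. Both results hold for arbitrary sizes and transit times. They rest on a proof that warehouse capacities never increase the fractional completion time.

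Without augmentation, we give a 5-approximation algorithm for uniform product size under all three capacities. When warehouse capacities are unbounded, we improve the ratio 6 to $11/3$ in general, 4 to 2 for uniform size, and $7/4$ to the tight $3/2$ when the carry-in (or carry-out) capacities are also unbounded.

## 1 Introduction

**Problem setting:** Each product $p$ has a size and must travel from a warehouse $s(p)$ to a warehouse $t(p)$, which takes $\tau(p)$ time units. A warehouse $w$ can send total size $d^+(w)$ per time unit, receive $d^-(w)$ per time unit, and store $c(w)$. We choose the departure times so that the last arrival is as early as possible.

For example, let two full warehouses exchange $k$ unit products each. If they send at the same pace, neither needs extra room. If one receives everything before it sends anything, it needs twice its capacity. This paper asks how well such a common pace can be kept when sizes and transit times differ.

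**Related work:** The problem is due to Ishii, Kawahara, Makino and Ono [12], who showed that even feasibility is NP-complete. Their main theorem for general instances [12, Theorem 4.1] therefore augments the capacities. It attains the minimum completion time with carry capacities $d^\pm+\sigma_1+\sigma_2$ and warehouse capacities $2c$, where $\sigma_1$ and $\sigma_2$ are the two largest sizes carried out of (or into) the warehouse. The term $\sigma_2$ disappears if $d^-\equiv\infty$ or $d^+\equiv\infty$. The carry bounds come from assignment rounding [15, 16]. The bound $2c$, however, holds for *every* schedule, and their algorithm does not look at warehouse capacities. We know of no later improvement.

Two special cases with $c\equiv\infty$ have their own literature. With uniform transit time and one common carry capacity, the problem is weighted bipartite edge coloring [7]. There, Gajjala and Khan [10] come within a factor $1.62+o(1)$ of the local bin packing bound. With one source, one sink, and unit sizes and carry capacities, it is the unit-time two-machine flow shop with exact delays, which has a $3/2$-approximation [1]. Our ratios do not improve on these special cases.

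**Our contribution:** Let $\sigma=\sigma(w)$ be the largest size of a product that leaves or enters $w$. Our main result, Theorem 4.1, keeps the completion time and the carry capacities $d^\pm+\sigma_1+\sigma_2$ of [12], and reduces $2c$ to $(1+o(1))c$ whenever $\sigma=o(c/\log^2 m)$. An arbitrarily small further carry augmentation reduces the extra storage to logarithmically many products. These schedules exist even when the original instance is infeasible.

*Table 1. Augmented capacities at completion time at most the optimum. Our warehouse capacities also never exceed $2c$.*

| setting | carry [12] | warehouse [12] | carry (here) | warehouse (here) |
|---|---|---|---|---|
| general, Th. 4.1(i) | $d+\sigma_1+\sigma_2$ | $2c$ | $d+\sigma_1+\sigma_2$ | $c+O(\sqrt{c\sigma}\log m)$ |
| general, Th. 4.1(ii) | $d+\sigma_1+\sigma_2$ | $2c$ | $d+(1+\varepsilon)\sigma_1+\sigma_2$ | $c+O(\frac{\sigma}{\varepsilon}\log\frac{2c}{\sigma})$ |
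| $d^-$ or $d^+\equiv\infty$, Th. 4.1(ii) | $d+\sigma_1$ | $2c$ | $d+(1+\varepsilon)\sigma_1$ | $c+O(\frac{\sigma}{\varepsilon}\log\frac{2c}{\sigma})$ |
| uniform $\tau$, Th. 3.1 | $d+\sigma_1+\sigma_2$ | $2c$ | $d+\sigma_1$ | $c+2\sigma\lceil\log_2 m\rceil$ |

*Table 2. Approximation ratios without augmentation, for arbitrary transit times.*

| product size | capacities | [12] | here |
|---|---|---|---|
| uniform | general | none given | 5 (Th. 3.2) |
| general | $c\equiv\infty$, and $d^-$ or $d^+\equiv\infty$ | 7/4 | 3/2, tight (Th. 5.1) |
| uniform | $c\equiv\infty$ | 4 | 2 (Th. 5.1) |
| general | $c\equiv\infty$ | 6 | 11/3 (Th. 5.1) |

The main result has two ingredients. First, the linear relaxation of [12] always has a solution in which every warehouse sends at a nonincreasing rate and receives at a nondecreasing rate. Such a solution respects all warehouse capacities. Second, in iterative rounding [4, 15], the stock of a warehouse can drift only through carry constraints that have already been dropped. The degrees of freedom gained by dropping them suffice to control this drift.

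We also use several known tools: iterative scaling [8], concave pessimistic estimators [11], and the geometric thinning of cumulative constraints [3, 13]. Bansal [2] obtains concentration in iterative rounding when a constant fraction of the degrees of freedom is spare. Theorem 4.1(i) has to work without such slack. We do not know whether the warehouse bounds in Table 1 are optimal.

Section 2 fixes notation, and Section 3 treats uniform transit time and uniform size. Section 4 proves the main result. Section 5 deals with $c\equiv\infty$.

## 2 Preliminaries

Let $P$ be the set of $m$ products. Sizes are positive rationals, transit times are positive integers, and $\tau_{\max}=\max_p\tau(p)$. We write $[a,b]=\{a,\dots,b\}$ for ranges of times.

A *schedule* is a map $\varphi:P\to\mathbb Z_+$. Product $p$ is stored in $s(p)$ at all times up to and including $\varphi(p)$, and in $t(p)$ from time $\varphi(p)+\tau(p)$ on. The *completion time* is $\max_p(\varphi(p)+\tau(p))$.

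Every warehouse $w$ has two *ports*. Its out-port has capacity $d^+(w)$ and serves the products with $s(p)=w$. Its in-port has capacity $d^-(w)$ and serves those with $t(p)=w$. Ports without products are ignored. For a port $\pi$, let $d_\pi$ be its capacity and $S_\pi$ the total size of its products. Let $\sigma_1(\pi)\ge\sigma_2(\pi)$ be their two largest sizes, with $\sigma_2(\pi)=0$ if there is only one product. As in [12], we assume throughout the necessary conditions

$$\sigma_1(\pi)\le d_\pi\quad\text{and}\quad S_\pi\le c(w)\qquad\text{for every port $\pi$ of every warehouse $w$.}\tag{1}$$

A *slot* is a port together with a time. Its *load* is the total size passing through the port at that time. The *stock* of $w$ at a given time is the total size stored in $w$. A schedule is *feasible* if all loads and stocks are within their capacities. Let $\mathsf{opt}$ be the minimum completion time of a feasible schedule, or $\infty$ if there is none. By (1), the stock of $w$ is at most $2c(w)$ in every schedule.

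For an integer $T\ge\tau_{\max}$, let $L(p)=T-\tau(p)$. We use a variable $x_v\ge0$ for each pair $v=(p,\theta)$ with $\theta\in[0,L(p)]$, and put $\omega_v=size(p)$. This variable belongs to two slots: the out-port of $s(p)$ at time $\theta$, and the in-port of $t(p)$ at time $\theta+\tau(p)$. We identify slots and ports with their sets of variables, and write $\ell_x(A)=\sum_{v\in A}\omega_vx_v$. The relaxation $LP(T)$ of [12] is

$$\sum_\theta x_{p\theta}=1\quad(p\in P),\qquad \ell_x(A)\le d_\pi\quad(A\text{ a slot of }\pi).$$

It omits the warehouse constraints

$$\sum_{p:\,s(p)=w}\ \sum_{\theta'\ge\theta}size(p)\,x_{p\theta'}+\sum_{p:\,t(p)=w}\ \sum_{\theta'\le\theta-\tau(p)}size(p)\,x_{p\theta'}\le c(w)\qquad\text{for all }w,\theta.\tag{2}$$

Let $T_{\min}$ be the least $T$ for which $LP(T)$ is feasible. Then $T_{\min}\le\mathsf{opt}$. Spreading every product evenly over $[0,m-1]$ shows that $T_{\min}\le\tau_{\max}+m-1$.

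Finally, let $\rho=\max\{1,\max_\pi\lceil S_\pi/d_\pi\rceil\}\le m$. Counting the usable slots of a port gives $\rho+\min_p\tau(p)-1\le T_{\min}$.

## 3 Uniform transit time or uniform product size

**Theorem 3.1.** *If the transit time is uniform, a schedule with completion time at most $T_{\min}$ can be computed in polynomial time that is feasible when each port $\pi$ is augmented by $\sigma_1(\pi)$ and each warehouse $w$ by $2\sigma(w)\lceil\log_2\rho\rceil$.*

**Theorem 3.2.** *If the product size is uniform, the reallocation problem is 5-approximable for arbitrary transit times and arbitrary capacities $d^+$, $d^-$ and $c$.*

The first proof uses recursive division, as in open shop scheduling [9, 6], together with two-way rounding [14].

*Proof of Theorem 3.1.* Order the products by nonincreasing size. We first assign $P$ to the departure times $[0,\rho-1]$ and then subdivide. Suppose that a set $Q$ is assigned to $[l,l+k-1]$ with $k\ge2$. Put $k_1=\lfloor k/2\rfloor$ and $q=k_1/k$.

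The initial segments of $Q$ at the out-ports form a laminar family, and so do those at the in-ports. The incidence matrix of a union of two laminar families is totally unimodular. Hence we can find $Q_1\subseteq Q$ that contains $\lfloor qj\rfloor$ or $\lceil qj\rceil$ of the first $j$ products of $Q$ at each port, for every $j$. Assign $Q_1$ to the first $k_1$ times, assign $Q\setminus Q_1$ to the others, and recurse. Since the transit time is uniform, each slot contains the products of one final set at one port. The completion time is at most $\rho+\tau-1\le T_{\min}$.

Fix a port $\pi$. By induction, a set assigned to $k$ times contains at most $ik$ of the first $i\rho$ products of $\pi$, for every $i\ge1$. So the $(i+1)$st product of a slot is not among the first $i\rho$ products of $\pi$. Its size is therefore at most the average size of those ranked $(i-1)\rho+1,\dots,i\rho$. Summing over $i$, the load of the slot is at most $\sigma_1(\pi)+S_\pi/\rho\le\sigma_1(\pi)+d_\pi$.

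Let $e(\theta)$ be the total size of the products of $\pi$ that depart before time $\theta$, minus $\theta S_\pi/\rho$. Then $e(0)=e(\rho)=0$. By summation by parts, the size of $Q_1$ at $\pi$ differs from $q$ times the size of $Q$ at $\pi$ by at most $\sigma_1(\pi)$. Thus

$$|e(l+k_1)-(1-q)e(l)-q\,e(l+k)|\le\sigma_1(\pi),$$

and induction on the depth gives $|e(\theta)|\le\sigma_1(\pi)\lceil\log_2\rho\rceil$ on $[0,\rho]$.

A product that has arrived by time $\theta$ departed before $\theta$. By (1), the stock of $w$ at a time $\theta\le\rho$ is therefore at most

$$(1-\theta/\rho)c(w)+(\theta/\rho)c(w)+2\sigma(w)\lceil\log_2\rho\rceil.$$

At later times all products have departed, so the stock is at most $c(w)$. ∎

*Proof of Theorem 3.2.* Scale the size to 1 and round all capacities down to integers. This does not change the feasible schedules. We use the following result [12, Section 3]: for unit sizes and $\tau\equiv1$, a feasible schedule $\beta:P\to[0,\rho-1]$ can be computed in polynomial time. We stretch $\beta$ by a factor 4 and require each product to be in transit at its stretched time.

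Let $h=\lfloor\tau_{\max}/2\rfloor$, and allow negative times for now. Call $\theta$ *admissible* for $p$ if

$$\theta\le4\beta(p)<\theta+\tau(p),\qquad \theta\ge-h,\qquad \theta+\tau(p)\le4(\rho-1)+h+1.$$

Process the products by nondecreasing transit time. Send each at an admissible time at which neither of its slots is full.

To see that such a time exists, put $k=\beta(p)$, $\bar k=\rho-1-k$, $\tau=\tau(p)$ and $r=\lfloor(\tau-1)/4\rfloor$. An earlier product $p'$ has $\tau(p')\le\tau$, so it can occupy an admissible slot of $p$ only if $|\beta(p')-k|\le r$. This leaves $1+\min\{k,r\}+\min\{\bar k,r\}$ values of $\beta$. Each value is taken by at most $d_\pi$ products of a port $\pi$, and $p$ itself is one of these products. Hence the two ports of $p$ together block at most

$$B=2\min\{k,r\}+2\min\{\bar k,r\}$$

admissible times. The number of admissible times is

$$1+\min\{\tau-1,\ \ 4k+h,\ \ 4\bar k+h,\ \ 4(\rho-1)+2h-(\tau-1)\}.$$

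Since $4r\le\tau-1\le2h$ and $k+\bar k=\rho-1$, each of the four terms is at least $B$. So the procedure succeeds.

Now fix a time $\theta$. A product still at its source has $\beta(p)\ge\lceil\theta/4\rceil$, and a product that has arrived has $\beta(p)+1\le\lceil\theta/4\rceil$. So every warehouse holds a subset of what it holds under $\beta$ at time $\max\{0,\lceil\theta/4\rceil\}$. The warehouse constraints therefore hold. After shifting all times by $h$, the completion time is at most $4\rho+\tau_{\max}-3\le5\,\mathsf{opt}$. ∎

## 4 Capacity Augmentation for General Cases

**Theorem 4.1.** *For every instance, a schedule with completion time at most $T_{\min}\le\mathsf{opt}$ can be computed in deterministic polynomial time under either of the following augmentations.*

*(i) Each port $\pi$ is augmented by $\sigma_1(\pi)+\sigma_2(\pi)$, and each warehouse $w$ by*

$$\min\Bigl\{c(w),\ 14\sqrt{c(w)\sigma(w)}\,\ln(16m^3)\Bigr\}.$$

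*(ii) For a given rational $0<\varepsilon\le1$, each port $\pi$ is augmented by $(1+\varepsilon)\sigma_1(\pi)+\sigma_2(\pi)$, and each warehouse $w$ by*

$$\min\Bigl\{c(w),\ O\Bigl(\frac{\sigma(w)}{\varepsilon}\log\frac{2c(w)}{\sigma(w)}\Bigr)\Bigr\}.$$

*If $d^-\equiv\infty$ or $d^+\equiv\infty$, the term $\sigma_2(\pi)$ in (ii) can be omitted.*

We first show that (2) can be added to the relaxation at no cost in time. We then round a solution of the enlarged system.

### 4.1 The linear relaxation

Number the slots of every port by $0,\dots,T-1$, forward in time at an out-port and backward in time at an in-port. That is, departure time $\theta$ has index $\theta$, and arrival time $\theta$ has index $T-\theta$. The variables of $p$ then correspond to the pairs of indices $(a,b)$ with $a+b=L(p)$, so the two ports of $p$ play symmetric roles.

**Lemma 4.2.** *If $LP(T)$ is feasible, it has a solution in which the slot loads of every port are nonincreasing in the index. Every such solution satisfies (2).*

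*Proof.* We may replace an infinite $d_\pi$ by $S_\pi$. Fix $\delta>0$ and put $D_\pi=d_\pi+\delta$. Let $\mathcal C$ be the closed cone of all families $f=(f_\pi)$ of nonnegative nonincreasing functions on $[0,T-1]$. For a product $p$ with out-port $\pi$ and in-port $\pi'$, let

$$Z_p(f)=\sum_{a=0}^{L(p)}e^{-f_\pi(a)-f_{\pi'}(L(p)-a)}.$$

Define

$$\Gamma(f)=\sum_\pi\sum_aD_\pi f_\pi(a)+\sum_p size(p)\ln Z_p(f).$$

If $x$ is a solution of $LP(T)$, then $\ln Z_p(f)\ge-\sum_ax_{pa}\bigl(f_\pi(a)+f_{\pi'}(L(p)-a)\bigr)$. The slot constraints then give $\Gamma(f)\ge\delta\sum_{\pi,a}f_\pi(a)$. Hence $\Gamma$ has a minimizer $f$ on $\mathcal C$. Put

$$x^\delta_{pa}=e^{-f_\pi(a)-f_{\pi'}(L(p)-a)}/Z_p(f).$$

These values sum to 1 for each product.

Now fix a port $\pi$ of either kind, and let $\bar\pi(p)$ denote the other port of a product $p$ of $\pi$. Under $x^\delta$, slot $a$ of $\pi$ has load $G(a)e^{-f_\pi(a)}$, where

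$$G(a)=\sum_{p\text{ of }\pi:\ L(p)\ge a}\frac{size(p)}{Z_p(f)}\,e^{-f_{\bar\pi(p)}(L(p)-a)}.$$

As $a$ grows, the sum loses terms, and no remaining term grows because $f_{\bar\pi(p)}$ is nonincreasing. So $G$ is nonincreasing.

Suppose that we replace $f_\pi$ by a function $g$ and keep the other ports unchanged. By the inequality $\ln u\le u-1$, applied to the ratio of the new and old $Z_p$, the change in $\Gamma$ is at most

$$\sum_a\bigl(\gamma_a(g(a))-\gamma_a(f_\pi(a))\bigr),\qquad\text{where }\gamma_a(u)=D_\pi u+G(a)e^{-u}.$$

On $u\ge0$, the unique minimizer of $\gamma_a$ is $g(a)=\ln\max\{1,G(a)/D_\pi\}$. This $g$ is nonnegative and nonincreasing, so the minimality of $f$ forces $f_\pi=g$. The load of slot $a$ is therefore $\min\{G(a),D_\pi\}$. It is nonincreasing in $a$ and at most $d_\pi+\delta$. Any limit point of $x^\delta$ as $\delta\to0$ is the required solution.

For the last assertion, let $\theta\in[0,T]$. The left side of (2) is the load of the $T-\theta$ slots of highest index at the out-port of $w$, plus the load of the $\theta$ slots of highest index at its in-port. By monotonicity and (1), it is at most $\frac{T-\theta}{T}c(w)+\frac\theta Tc(w)=c(w)$. It does not change after time $T$. ∎

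Since $T_{\min}$ may be exponentially large, we also need to restrict the departure times.

**Lemma 4.3.** *In polynomial time, we can compute $T_{\min}$ and a solution $x^0$ of $LP(T_{\min})$ that satisfies (2) and uses only departure times less than $4m^2$.*

*Proof.* We first prove existence. If $\tau_{\max}\le3m^2$, then $T_{\min}<4m^2$ and Lemma 4.2 applies. Otherwise there is an integer $\tau^*\ge0$ such that each product is either *short*, with $\tau(p)\le\tau^*$, or *long*, with $\tau(p)>\tau^*+3m$, and some product is long.

We treat the long products as in [12, Lemma 4.4]. Take a solution of $LP(T_{\min})$ for them alone that minimizes $\sum_p\sum_{\theta\ge2m}x_{p\theta}$. Suppose that $x_{q\eta}>0$ for some $\eta\ge2m$. Add up the values of the variables in the two slots of $(q,\theta)$, over all $\theta<2m$. Each product contributes at most 2, and $q$ contributes less, so the total is less than $2m$. For some $\theta$, both slots therefore have total value less than 1, and by (1) both have spare capacity. Moving a little of $q$ from $\eta$ to $\theta$ contradicts minimality. So all long products depart before time $2m$.

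Spread each short product evenly over $[2m,3m-1]$. The short products then depart after, and arrive before, all long products. They put load at most $S_\pi/m\le d_\pi$ on each slot, so we have a solution of $LP(T_{\min})$.

Nothing has arrived up to time $2m$, and nothing is at its source from time $3m$ on. At time $2m+j$ with $0<j<m$, all long products are in transit. A fraction $1-j/m$ of each short product is at its source, and at most $j/m$ has arrived. Thus (1) implies (2) at all times.

For the computation, try $T=\tau_{\max},\dots,\tau_{\max}+m-1$. Each restricted system has at most $4m^3$ variables. It suffices to impose (2) at their arrival times, since stocks increase at no other time. ∎

### 4.2 Rounding steps

From now on, we keep only the at most $4m^3$ variables of Lemma 4.3. Order the slots of an in-port by increasing time and those of an out-port by decreasing time. A *prefix* of a port is the union of an initial segment of its slots in this order.

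The left side of (2) is the sum of the loads of two prefixes, one at each port of $w$. To control the stocks, it therefore suffices to bound from above the *error*

$$E_A=\ell_x(A)-\ell_{x^0}(A)$$

of every prefix $A$.

Start with $x=x^0$. A variable is *alive* if $0<x_v<1$. The *mass* $y(A)$ of a set $A$ is the sum of $1-x_v$ over its alive variables. Let $Y$ be the mass of all variables. The masses of the out-ports sum to $Y$, and so do those of the in-ports.

A *direction* is a vector $z$ supported on the alive variables with $\sum_\theta z_{p\theta}=0$ for every $p$. If a product has alive variables, their values sum to 1. Hence

$$\text{the directions form a space of dimension }Y.\tag{3}$$

A *step* chooses a nonzero direction $z$ and moves $x$ to an endpoint of the segment $\{x+\xi z:\ 0\le x+\xi z\le1\}$. This makes at least one more variable integral, so at most $4m^3$ steps produce a schedule $\bar x$.

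Below, $z$ always solves a homogeneous system whose nonzero coefficients are ones and product sizes. We can thus take $z$ integral and of polynomial bit length. A step multiplies the common denominator of $x$ by one entry of $z$, so all numbers keep polynomial length.

Variables that are not alive never change. At every moment and for every set $A$, we therefore have

$$\ell_{\bar x}(A)\le\ell_x(A)+\sum_{v\in A\text{ alive}}\omega_v(1-x_v).\tag{4}$$

Both algorithms use a threshold $\alpha$. Before each step, every slot of mass at most $\alpha$ is *released*, and it stays released. We require $\ell_z(A)=0$ for every unreleased slot $A$. Thus a slot of $\pi$ has load at most $d_\pi$ until its release. Its variables belong to distinct products, so (4), applied at the moment of release, bounds its final load by

$$\begin{cases}d_\pi+\sigma_1(\pi)+\sigma_2(\pi)&\text{if }\alpha=2,\\ d_\pi+(1+\varepsilon)\sigma_1(\pi)+\sigma_2(\pi)&\text{if }\alpha=2+\varepsilon,\\ d_\pi+(1+\varepsilon)\sigma_1(\pi)&\text{if }\alpha=1+\varepsilon.\end{cases}\tag{5}$$

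For $\alpha=2$, this is the rule of [15, 12].

### 4.3 Proof of Theorem 4.1 (i)

Let $\alpha=2$. Call a variable *free* at a port if it is alive and its slot at that port is released. Before each step, list the free variables of each port in the order of their slots. Cut the list into consecutive nonempty *blocks*, closing a block as soon as its mass reaches 2. Every block has mass less than 3, and every block but the last has mass at least 2.

**Lemma 4.4.** *If $Y>0$, there is a nonzero direction $z$ such that $\ell_z(A)=0$ for every unreleased slot $A$ and every block $A$.*

*Proof.* Consider a port $\pi$ with an alive variable, and let $k$ be its total number of unreleased slots and blocks. Then $y(\pi)>2(k-1)$. The $k$ equations at $\pi$ sum to $\ell_z(\pi)=0$, which every direction satisfies. So they reduce the dimension by at most $k-1<y(\pi)/2$. Over all ports, the reduction is less than $Y$, and (3) gives the claim. ∎

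We use such a direction in every step, and choose the endpoint by a potential function.

Let $H(u)=-u\ln u$, with $H(0)=0$. For a port $\pi$, put

$$\Psi_\pi=\sum_{v\text{ in unreleased slots of }\pi}\omega_vx_v+\sum_{v\text{ in released slots of }\pi}\omega_vH(1-x_v).$$

Since $0\le H(1-x_v)\le x_v$, we have $0\le\Psi_\pi\le S_\pi$, and releasing a slot does not increase $\Psi_\pi$. Define

$$\Phi=\sum_\pi\ \sum_{A\text{ nonempty prefix of }\pi}\exp\left(\frac{E_A}{4\sqrt{3\sigma_1(\pi)S_\pi}}+\frac{\Psi_\pi}{4S_\pi}\right).$$

**Lemma 4.5.** *For a direction $z$ as in Lemma 4.4, $\Phi$ is concave on the segment of the step.*

*Proof.* Fix a port $\pi$ and a prefix $A$. Write $\sigma_1=\sigma_1(\pi)$ and $S=S_\pi$, and let $F$ be the set of free variables of $\pi$. We differentiate with respect to $\xi$ at an interior point $x+\xi z$ of the segment. For $v\in F$, put $y_v=1-x_v-\xi z_v$, so that $0<y_v<1$. Let

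$$Q=\sum_{v\in F}\omega_vz_v^2/y_v.$$

The unreleased slots keep their loads, and $\ell_z(F)=0$ because $F$ is a union of blocks. Hence

$$\Psi_\pi'=\sum_{v\in F}\omega_vz_v\ln y_v,\qquad\Psi_\pi''=-Q.$$

For $0<u\le1$ we have $-\ln u\le(1-u)/\sqrt u$, and so $u\ln^2u\le1-u$. The Cauchy–Schwarz inequality gives

$$(\Psi_\pi')^2\le Q\sum_{v\in F}\omega_vy_v\ln^2y_v\le Q\sum_{v\in F}\omega_v(1-y_v)\le QS.$$

The prefix $A$ splits no slot and at most one block. If it splits no block, then $E_A'=0$. If it splits a block $B$, then $E_A'=\ell_z(A\cap B)$. Since $\ell_z(B)=0$, the sum $\sum_{v\in B}\omega_vy_v$ does not depend on $\xi$, and it is less than $3\sigma_1$ at $\xi=0$. By Cauchy–Schwarz again,

$$(E_A')^2\le Q\sum_{v\in B}\omega_vy_v\le3\sigma_1Q.$$

The exponent $g$ of the term of $A$ therefore satisfies

$$|g'|\le\frac{\sqrt{3\sigma_1Q}}{4\sqrt{3\sigma_1S}}+\frac{\sqrt{QS}}{4S}=\sqrt{\frac{Q}{4S}},\qquad g''=-\frac Q{4S}.$$

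Thus $(e^g)''=\bigl((g')^2+g''\bigr)e^g\le0$. Concavity extends to the endpoints by continuity. ∎

By Lemma 4.5, one of the two endpoints does not increase $\Phi$. All exponents have absolute value $O(\sqrt m)$, because $|E_A|\le S_\pi\le m\sigma_1(\pi)$. So we can evaluate $\Phi$ at both endpoints in polynomial time, accurately enough to choose one that increases $\Phi$ by at most $1/(4m^3)$.

The sum $\Phi$ has at most $8m^3$ terms, each initially at most $e^{1/4}$. At the end, therefore, $\Phi\le8e^{1/4}m^3+1\le16m^3$. Since $\Psi_\pi\ge0$, every prefix $A$ of a port $\pi$ of $w$ has final error

$$E_A\le4\sqrt{3\sigma_1(\pi)S_\pi}\,\ln(16m^3)\le7\sqrt{c(w)\sigma(w)}\,\ln(16m^3).$$

Adding the errors at the two ports of $w$ to (2) gives the stated warehouse bound, since a stock never exceeds $2c(w)$. The port bound is (5). ∎

### 4.4 Proof of Theorem 4.1 (ii)

In the general case, let $\alpha=2+\varepsilon$. If $d^-\equiv\infty$, let $\alpha=1+\varepsilon$ and release all slots of the in-ports at the start. The case $d^+\equiv\infty$ is symmetric. In each case, the number of unreleased slots before a step is at most

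$$\max\Bigl\{\frac{2Y}{2+\varepsilon},\ \frac{Y}{1+\varepsilon}\Bigr\}\le\Bigl(1-\frac\varepsilon3\Bigr)Y.\tag{6}$$

Each port $\pi$ maintains a chain of prefixes, called *checkpoints*, whose errors are kept at zero. Write $\sigma_1=\sigma_1(\pi)$ and $k_0=\lceil S_\pi/\sigma_1\rceil$. Initially, for $j=1,\dots,k_0$, take the largest prefix $A$ with $\ell_{x^0}(A)\le j\sigma_1$, and discard empty or repeated ones. Every nonempty prefix $A$ is then contained in an initial checkpoint $A'$ with $\ell_{x^0}(A')\le\ell_{x^0}(A)+\sigma_1$. Consequently, at all times,

$$E_A\le E_{A'}+\sigma_1.\tag{7}$$

Let $A_1\subset\dots\subset A_k$ be the current checkpoints of $\pi$, and let $A_0=\emptyset$. Before each step, repeat the following *thinning round* while $k\ge1$ and $y(\pi)\le6k/\varepsilon$.

> At least $k/2$ indices $i$ satisfy $y(A_i\setminus A_{i-1})\le12/\varepsilon$. Choose at least $k/4$ of them that have the same parity, and delete their checkpoints $A_i$.

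Afterwards, $\pi$ has at most $\varepsilon y(\pi)/6$ checkpoints, and strictly fewer if $y(\pi)>0$. While $Y>0$, there are thus fewer than $\varepsilon Y/3$ checkpoints in total. By (3) and (6), some nonzero direction preserves the loads of all unreleased slots and all checkpoints. We take a step in this direction, to either endpoint.

It remains to bound the final errors. When $A_i$ is deleted, both $A_i$ and $A_{i-1}$ have error zero. By (4) applied to $A_i\setminus A_{i-1}$, the final error of $A_i$ exceeds that of $A_{i-1}$ by at most $12\sigma_1/\varepsilon$. Because of the parity rule, $A_{i-1}$ is empty, is never deleted, or is deleted in a later round. In the first two cases its final error is zero.

Port $\pi$ has at most $1+\log_{4/3}k_0$ rounds in the entire run. Backward induction over these rounds, together with (7), gives

$$E_A\le\sigma_1+\frac{12\sigma_1}{\varepsilon}\bigl(1+\log_{4/3}k_0\bigr)=O\Bigl(\frac{\sigma_1}{\varepsilon}\ln\frac{eS_\pi}{\sigma_1}\Bigr)$$

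for every prefix $A$ of $\pi$. The function $u\ln(eS/u)$ is increasing in both $u$ and $S$ for $0<u\le S$. So we may replace $\sigma_1$ by $\sigma(w)$ and $S_\pi$ by $c(w)$. Adding the errors at the two ports of $w$ to (2) gives the warehouse bound, and (5) gives the port bounds. ∎

## 5 Unbounded Warehouse Capacity

**Theorem 5.1.** *Suppose that $c\equiv\infty$. For arbitrary transit times, the reallocation problem is*

*(i) $3/2$-approximable if $d^-\equiv\infty$ or $d^+\equiv\infty$;*

*(ii) 2-approximable if the product size is uniform;*

*(iii) $11/3$-approximable in general.*

The ratio in (i) is best possible unless P = NP, even for $\tau\equiv1$ [12, Theorem 6.6].

### 5.1 One unbounded carry capacity

By reversing time, we may assume $d^-\equiv\infty$. The out-ports can then be scheduled independently, and $\tau_{\max}\le\mathsf{opt}\le\tau_{\max}+m-1$.

Fix a trial value $T$ in this range, with deadlines $L(p)=T-\tau(p)$, and an out-port of capacity $d$. Call a product *large* if its size exceeds $d/2$, and *small* otherwise.

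1. In order of nonincreasing size, put each large product at the latest integer time at most $L(p)$ that holds no large product yet.
2. In order of nondecreasing $L(p)$, pour the small products into the remaining capacity at times $0,1,2,\dots$, splitting a product when a slot fills up.

The trial *succeeds* if, at every port, Step 1 uses no negative time and Step 2 finishes each product by its deadline.

**Claim 5.2.** *The trial succeeds for $T=\mathsf{opt}$.*

*Proof.* Consider the moment at which an initial segment $J$ of the large products has been placed, and fix an integer $\theta$. Let $\theta'\ge\theta$ be the least integer such that time $\theta'+1$ is empty. Every product placed at a time at most $\theta'$ has $L(p)\le\theta'$, since otherwise it would have been placed later.

An optimal schedule sends these products at distinct times at most $\theta'$, so it sends at most $\theta'-\theta$ of them after $\theta$. Step 1 places exactly $\theta'-\theta$ of them after $\theta$. Hence Step 1 places no more products of $J$ at times up to $\theta$ than the optimal schedule does.

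Taking $\theta=-1$ shows that no negative time is used. Since the comparison holds for every initial segment $J$, summation by parts extends it to the total size of the large products in $[0,\theta]$. The remaining capacity in $[0,\theta]$ therefore suffices for all small products with $L(p)\le\theta$, for every $\theta$. So Step 2 meets all deadlines. ∎

Take the least successful $T$. At each port, at most $T-1$ products are split, at most one for each boundary between consecutive times. They are small, so they fit in pairs into $\lfloor T/2\rfloor$ slots. Send them in the first $\lfloor T/2\rfloor$ slots, and delay all other products by $\lfloor T/2\rfloor$. The completion time is at most $3T/2$, which proves Theorem 5.1(i).

### 5.2 General carry capacities

Both remaining algorithms process the products in a fixed order, and send each at the earliest time at which it fits into both of its slots. Let $T=\mathsf{opt}$.

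For Theorem 5.1(ii), assume unit sizes and integral capacities, and use the order of nonincreasing transit time. In an optimal schedule, the products of a port $\pi$ with transit time at least $\tau(p)$ use at most $T-\tau(p)+1$ slots. Hence there are at most $(T-\tau(p)+1)d_\pi$ of them, including $p$. When $p$ is processed, each of its ports thus has at most $T-\tau(p)$ full slots. So $p$ departs by time $2(T-\tau(p))$ and arrives before time $2T$.

For Theorem 5.1(iii), use the order of nonincreasing size. The analysis adapts the first-fit arguments for weighted edge coloring [7] and the weighting method for bin packing [5]. Call a slot *blocked* if the current product $p$ does not fit into it.

**Lemma 5.3.** *Each port of $p$ has at most $4T/3$ blocked slots.*

*Proof.* A port of infinite capacity has no blocked slot. Otherwise, scale its capacity to 1 and let $a=size(p)$. The products already placed at the port have size at least $a$. An optimal schedule partitions them into at most $T$ *bins* of total size at most 1.

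If $a\le1/4$, each blocked slot has load more than $3/4$, and the claim follows. In the other two cases, we assign weights to the placed products so that each blocked slot has weight at least 1 and each bin has weight at most $4/3$.

If $a>1/3$, give weight 1 to sizes above $1-a$ and weight $1/2$ to the others. A blocked slot contains a size above $1-a$ or at least two products. A bin contains either one product or two products of size at most $1-a$. Both conditions follow.

If $1/4<a\le1/3$, give a product of size $u$ the weight

$$\begin{cases}1&\text{if }u>1-a,\\[2pt] 2/3&\text{if }1-2a<u\le1-a,\\[2pt] \dfrac13+\dfrac{u-a}{3(1-3a)}&\text{if }a\le u\le1-2a,\end{cases}$$

where the last value is read as $1/3$ when $a=1/3$.

A blocked slot with one or three products clearly has weight at least 1. Suppose that it has two products, of sizes $u+u'>1-a$. If one size exceeds $1-2a$, the weight is at least $2/3+1/3$. Otherwise $a<1/3$, and the weight is $\frac23+\frac{u+u'-2a}{3(1-3a)}>1$.

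A bin has at most three products. With one product, its weight is at most 1. With two, both sizes are at most $1-a$, so its weight is at most $4/3$. With three, all sizes are at most $1-2a$ and their excesses over $a$ sum to at most $1-3a$, so its weight is again at most $4/3$. ∎

By Lemma 5.3, at most $8T/3$ departure times are unavailable to $p$. Hence $p$ arrives by time $8T/3+\tau(p)\le11T/3$, which proves Theorem 5.1(iii).
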